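# Note on the order of weak consistency of a probit Gibbs sampler

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Markov chain Monte Carlo (MCMC) method replaces a posterior integral by an average along a Markov chain, and one wants to know how long the chain must run. This note concerns the data augmentation (DA) procedure. Given an observation $x$ and a model $p(dxdy|\theta)$ that includes a latent variable $y$, one iteration is

$$\textbf{simulate } y\sim p(dy|x,\theta),\quad \textbf{simulate } \theta\sim p(d\theta|x,y). \tag{1}$$

The running time can be studied for a fixed sample, or as the sample size $n$ grows. Kamatani [6] took the second approach for the probit model $x\sim\mathrm{Bernoulli}(\Phi(\theta))$, with prior $N(0,1)$ and augmentation

$$y\sim N(0,1),\quad x=1_{\{y\le\theta\}}. \tag{2}$$

The main result proved there (Proposition 6 of [6]) is that the stationary DA procedure is locally weakly consistent of order $n$. Its proof expands the moments of one step, derives a stable Ornstein–Uhlenbeck limit from a theorem of Jacod and Shiryaev, and passes from that limit to averages by a result of [4]. We know of no other proof. (Theorem 1 of [6], on regular models, is quoted there from [5]. It is neither used nor reproved here.)

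We give a short proof that involves no limit process. One iteration is a random affine map of $\Phi(\theta)$, so the eigenvalues of the chain are the moments of the slope. It follows that, for the stationary chain and every data set, the mean square error after $m$ iterations is at most $(n+1)/m$ times the posterior variance of the test function. This contains Kamatani's result. The only outside fact needed, beyond elementary probability and Hilbert space geometry, is the density of polynomials in $L^2$ of a probability measure on $[0,1]$.

The tools have precedents. Diagonalizing a Gibbs sampler that preserves the degree of polynomials is the method of Diaconis, Khare and Saloff-Coste [1]. Jacob et al. [3, Appendix C] wrote a different Gibbs sampler for the same latent variables as an affine recursion and bounded its Wasserstein rate. Diaconis and Wang [2] showed that this rate is exact and traced that chain to Letac [7]. The sampler studied here appears in Example 3.6 of Papaspiliopoulos, Roberts and Sköld [9], where a comparison of variances gives a *lower* bound of order $n$ on its mixing time. Our contribution is to notice that this sampler is affine too, and that the theorem of [6] follows at once.

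## 2 Key properties

Let $x_n=\{x^1,\dots,x^n\}$ be the sample, $y_n$ the latent variables, and $\Pi=p(d\theta|x_n)$ the posterior. Let $\theta_0,\theta_1,\dots$ be the output of (1), and let $\mathbb P_n$ and $\mathbb E_n$ refer to the joint law of the sample and the chain. As in [6], we assume throughout the *stationarity condition* $\theta_0\sim\Pi$. For an estimator $\hat\theta_n$ and a test function $\psi$, put

$$I_n=\int\psi(\sqrt n(\theta-\hat\theta_n))\,\Pi(d\theta),\qquad I_{n,m}=\frac1m\sum_{i=0}^{m-1}\psi(\sqrt n(\theta_i-\hat\theta_n)).$$

**Definition 1 (Kamatani [4, 6])**
The procedure is *locally weakly consistent of order $d_n'$* if

$$I_n-I_{n,m_n}=o_{\mathbb P_n}(1) \tag{3}$$

for every bounded continuous $\psi$ and every sequence $m_n$ with $m_n/d_n'\to\infty$. It is *locally degenerate of order $d_n$* if $d_n\sqrt n\,|\theta_1-\theta_0|=O_{\mathbb P_n}(1)$.

For fixed $x_n$, write $Kf(\theta)=\mathbb E_n[f(\theta_1)|x_n,\theta_0=\theta]$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Pi)$. The following property of DA procedures is well known (see Liu, Wong and Kong [8]).

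**Lemma 2**
Given $x_n$, the chain is stationary, and $K$ is a self-adjoint contraction of $L^2(\Pi)$.

**Proof** Given $x_n$ and the latent variables $y_n$ of the first iteration, $\theta_0$ and $\theta_1$ are independent draws from $p(d\theta|x_n,y_n)$. So, given $x_n$, the pairs $(\theta_0,\theta_1)$ and $(\theta_1,\theta_0)$ have the same law. This gives $\theta_1\sim\Pi$ and $\langle f,Kg\rangle=\langle Kf,g\rangle$. The contraction property is Jensen's inequality. ∎

## 3 An application

Apply $\Phi$ to both $\theta$ and $y$ in (2), and keep the same letters. The model becomes

$$\theta\sim U(0,1),\quad y^i\sim U(0,1),\quad x^i=1_{\{y^i\le\theta\}}\quad(i=1,\dots,n), \tag{4}$$

with $\theta,y^1,\dots,y^n$ independent. Let $n_j$ be the number of indices with $x^i=j$, so that $\Pi=\mathrm{Beta}(n_1+1,n_0+1)$. One iteration of the DA procedure is

$$\textbf{simulate } y^i\sim\begin{cases}U(0,\theta]&\text{if }x^i=1,\\ U(\theta,1)&\text{if }x^i=0,\end{cases}\qquad \textbf{simulate } \theta'\sim U[y_*,y^*), \tag{5}$$

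where $y_*=\max_{x^i=1}y^i$ and $y^*=\min_{x^i=0}y^i$. We set $y_*=0$ if $n_1=0$ and $y^*=1$ if $n_0=0$, so no data set is excluded.

We begin with a fixed sample. Let $p_0=1,p_1,p_2,\dots$ be obtained from $1,\theta,\theta^2,\dots$ by Gram–Schmidt orthonormalization in $L^2(\Pi)$. They form a basis, because polynomials are dense by the Weierstrass theorem. Put

$$\rho=1-\frac12\Big(\frac1{n_0+1}+\frac1{n_1+1}\Big)\le 1-\frac{2}{n+2}, \tag{6}$$

where the inequality is that between the arithmetic and harmonic means.

**Proposition 3**
For the procedure (5) and every $x_n$, we have $Kp_k=\lambda_kp_k$ with $0\le\lambda_k\le\lambda_1=\rho$ for all $k\ge1$.

**Proof** Let $u^1,\dots,u^n,U$ be independent uniform variables on $(0,1)$. Realize (5) by taking $y^i=\theta u^i$ if $x^i=1$, $y^i=1-(1-\theta)u^i$ if $x^i=0$, and $\theta'=(1-U)y_*+Uy^*$. Let $V_j=\max_{x^i=j}u^i$, with $V_j=0$ if $n_j=0$. Then $y_*=\theta V_1$ and $y^*=1-(1-\theta)V_0$, so

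$$\theta'=A\theta+B,\qquad A=(1-U)V_1+UV_0,\quad B=U(1-V_0). \tag{7}$$

The law of $(A,B)$ does not depend on $\theta$. We have $0\le A\le1$, and $\mathbb E[A]=\rho$ because $\mathbb E[V_j]=n_j/(n_j+1)$. Hence $\lambda_k:=\mathbb E[A^k]$ satisfies $0\le\lambda_k\le\lambda_1=\rho$ for $k\ge1$.

By (7), $K$ maps $\theta^k$ to $\lambda_k\theta^k$ plus terms of lower degree. Therefore $q=Kp_k-\lambda_kp_k$ and $Kq$ are polynomials of degree less than $k$, and both are orthogonal to $p_k$. By Lemma 2,

$$\langle q,q\rangle=\langle p_k,Kq\rangle-\lambda_k\langle p_k,q\rangle=0.$$

Thus $Kp_k=\lambda_kp_k$. ∎

The large sample result follows by summing a geometric series.

**Theorem 4**
Assume the stationarity condition. For the procedure (5), all $n,m\ge1$, every $x_n$ and every $f\in L^2(\Pi)$,

$$\mathbb E_n\Big[\Big(\frac1m\sum_{i=0}^{m-1}f(\theta_i)-\Pi(f)\Big)^2\,\Big|\,x_n\Big]\le\frac{n+1}{m}\,\mathrm{Var}_\Pi(f). \tag{8}$$

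In particular, for any estimator $\hat\theta_n$, the procedure is locally weakly consistent of order $d_n'=n$.

**Proof** Expand $g=f-\Pi(f)=\sum_{k\ge1}c_kp_k$, so that $\sum_{k\ge1}c_k^2=\mathrm{Var}_\Pi(f)$. By stationarity and Proposition 3,

$$\mathbb E_n[g(\theta_i)g(\theta_j)|x_n]=\langle g,K^{|i-j|}g\rangle=\sum_{k\ge1}c_k^2\lambda_k^{|i-j|}\le\rho^{|i-j|}\,\mathrm{Var}_\Pi(f). \tag{9}$$

The left side of (8) is the average of (9) over $0\le i,j<m$. For each $i$, (6) gives

$$\sum_j\rho^{|i-j|}\le\frac{1+\rho}{1-\rho}\le n+1,$$

which proves (8). Now take $f(\theta)=\psi(\sqrt n(\theta-\hat\theta_n))$ with $\psi$ bounded, and integrate over $x_n$:

$$\mathbb E_n[(I_n-I_{n,m})^2]\le\frac{n+1}{m}\sup|\psi|^2 .$$

So (3) holds whenever $m_n/n\to\infty$. ∎

This completes the proof of Proposition 6 of [6]. It used neither the continuity of $\psi$ nor the law of $x_n$. The conclusion also holds on the original probit scale (2), by applying (8) to the bounded function $f(\theta)=\psi(\sqrt n(\Phi^{-1}(\theta)-\hat\theta_n))$.

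The identity in (9) also gives two complements, which are not needed for Theorem 4. The first recovers Proposition 5 of [6]. The second shows that the condition $m_n/n\to\infty$ cannot be weakened.

**Proposition 5**
Assume the stationarity condition for the procedure (5).

(a) For every $x_n$ and every $l\ge1$,
$$\mathbb E_n[(\theta_l-\theta_0)^2|x_n]\le \frac{l}{(n+2)(n+3)}.$$
In particular, the procedure is locally degenerate of order $d_n=\sqrt n$.

(b) Let $x_n$ be generated by (4), and let $\hat\theta_n$ be $n_1/n$ or $(n_1+1)/(n+2)$. If $m_n/n$ does not tend to infinity, then (3) fails for $\psi=\sin$.

**Proof** The posterior mean and variance are

$$\bar\theta_n=\frac{n_1+1}{n+2},\qquad \sigma_n^2=\frac{(n_0+1)(n_1+1)}{(n+2)^2(n+3)},$$

and $p_1(\theta)=(\theta-\bar\theta_n)/\sigma_n$.

(a) Since $Kp_1=\rho p_1$, the expectation equals $2\sigma_n^2(1-\rho^l)$. This is at most $2\sigma_n^2(1-\rho)l=l/((n+2)(n+3))$. The case $l=1$ gives $n|\theta_1-\theta_0|=O_{\mathbb P_n}(1)$.

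(b) Pass to a subsequence on which $m_n\le Cn$. Realize the samples $x_n$ as the initial segments of one infinite sequence. Almost surely, $n_1/n$ tends to some $t\in(0,1)$. Fix such a sequence and put $v=t(1-t)$. Then

$$n\sigma_n^2\to v,\qquad n(1-\rho)\to \frac1{2v},\qquad \sqrt n(\hat\theta_n-\bar\theta_n)\to0 .$$

A standardized beta variable tends in law to $Z\sim N(0,1)$ when both parameters tend to infinity. So $p_1(\theta_0)$ tends in law to $Z$, and it is uniformly integrable because its second moment is one. Hence, for $f(\theta)=\sin(\sqrt n(\theta-\hat\theta_n))$,

$$c_1=\langle f,p_1\rangle\to\mathbb E[Z\sin(\sqrt v\,Z)]=\sqrt v\,e^{-v/2}.$$

All terms of the series in (9) are nonnegative. Keeping only the first,

$$\liminf_{n}\,\mathbb E_n[(I_n-I_{n,m_n})^2|x_n]\ge\liminf_n\, c_1^2\rho^{Cn}=v\,e^{-v-C/(2v)}>0 .$$

By Fatou's lemma, $\mathbb E_n[(I_n-I_{n,m_n})^2]$ does not tend to zero. Since $|I_n-I_{n,m_n}|\le2$, (3) fails. ∎

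The two orders $d_n=\sqrt n$ and $d_n'=n$ have a common source in the mean slope $\rho$ of (7). On the scale $\sqrt n(\theta-\hat\theta_n)$, part (a) bounds the root mean square displacement after $l$ iterations by $\sqrt{l/n}$. A displacement of order one therefore needs at least of order $n$ iterations, and by (9) this is also the time scale on which all correlations decay. When $n_1/n\to t\in(0,1)$, the autocorrelation $\rho^{\lfloor ns\rfloor}$ of $\theta$ tends to $\exp(-s/(2t(1-t)))$. This is the autocorrelation of the Ornstein–Uhlenbeck limit in [6], although the limit process itself is not needed to obtain the order.
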